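# SHARP LIMITS OF ACTIVE CLUSTERING FROM PAIRWISE PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic active clustering uses a matrix of same-class probabilities to choose queries and to predict gains in normalized mutual information (NMI). We determine how far any such method can be improved when the true clustering of $N$ samples has an arbitrary distribution. An algorithm receives the exact matrix, unlimited computation, and $N^\alpha$ noiseless pairwise queries, for a fixed $\alpha\in[0,1)$. We compare its expected loss $1-\mathrm{NMI}$ with that of the best fixed clustering for the distribution. The optimal worst-case ratio is $(1-\alpha+o(1))\ln N/\ln\ln N$. If the algorithm also receives the joint law of every $r$ samples, where $r=N^{o(1)}$, the optimal ratio is $(1-\alpha+o(1))\ln N/\ln(r^2\ln N)$. The same formulas hold for the variation of information. The lower bound persists when the probabilities are updated exactly after every answer. The matching algorithm is not computationally efficient.

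## 1 INTRODUCTION

Active constrained clustering improves a clustering by asking an oracle whether two samples share a class. On a large dataset the budget is far smaller than the number of samples, so a model must supply most of the output. In Active Probabilistic Clustering (APC; Anonymous) and in A3S (Deng et al., 2024), this model is a matrix $P$ of pairwise same-class probabilities. APC builds its initial clusters from $P$, estimates their purity from $P$, and ranks cluster pairs by an estimate of the expected NMI gain computed from $P$.

NMI depends on more than pairs. APC bridges this gap with an independence assumption and then compares several estimators of the merge probability. Three improvements suggest themselves: **(1) a better estimator** based on the same matrix, **(2) a richer model** that describes triples or larger groups, and **(3) more queries**. We determine what each can achieve without the independence assumption.

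**Our Contributions.** We compare an algorithm with the best clustering that could be chosen, without any query, by someone who knows the whole distribution. For $N^\alpha$ queries with fixed $\alpha<1$, and marginals of order $r=N^{o(1)}$, we find the optimal worst-case ratio, including its leading constant (Theorem 1).

- The lower bound comes from two random partitions with identical marginals (Section 4). One should be kept whole, and the other should be split into singletons. It covers every estimator, purity test and relabeling rule that uses only the marginals and the answers.
- The gap is also large in absolute terms. A fixed clustering can have expected NMI $1-o(1)$ while the algorithm obtains at most $(3+\alpha)/4+o(1)$ (Theorem 2).
- An algorithm attains the optimal ratio (Section 3). It uses the marginals to list candidate clusterings, and one shared batch of queries to test all of them.

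## 2 ACTIVE CLUSTERING FROM MARGINALS

A clustering $\Omega$ is a partition of the $N$ samples, and $\Omega(x)$ is the cluster containing $x$. The true clustering $C$ is drawn from a *prior*, which may be any law on clusterings. For example, it may be the posterior given the features.

**Definition 2.1** (Losses). *For $x\in w$, let $Z(x,w)=|C(x)\cap w|/|w|$. Entropies refer to a uniformly random sample, so*

$$H(C\mid\Omega)=\frac1N\sum_x\ln\frac1{Z(x,\Omega(x))}.$$

*The two losses are*

$$\mathrm{VI}(\Omega,C)=H(C\mid\Omega)+H(\Omega\mid C),\qquad 1-\mathrm{NMI}(\Omega,C)=\frac{\mathrm{VI}(\Omega,C)}{H(\Omega)+H(C)},$$

*with $0/0=0$.*

The variation of information VI is a metric (Meilă, 2007).

**Definition 2.2** (Order-$r$ algorithm). *An order-$r$ algorithm receives the law of the restriction of $C$ to every set of at most $r$ samples. It asks at most $Q$ adaptive queries "is $C(x)=C(y)$?" and outputs a clustering $\widehat\Omega$. It may be randomized, and its computation is unlimited. For a given loss, $\rho(N,r,Q)$ is the infimum of the numbers $\rho$ for which some such algorithm satisfies*

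$$\mathbb E\,\mathrm{loss}(\widehat\Omega,C)\le\rho\cdot\min_\Omega\mathbb E\,\mathrm{loss}(\Omega,C)\quad\text{for every prior.}$$

For $r=2$ the input is the matrix $P_{xy}=\mathbb P(C(x)=C(y))$. APC is an order-2 algorithm when it is given the exact $P$ and ranks neighbors by $P$. Methods that extract further information from raw features are outside this class.

**Theorem 1** (Optimal Ratio). *Fix $\alpha\in[0,1)$. Let $Q=\lfloor N^\alpha\rfloor$ and $2\le r=N^{o(1)}$. For each of the two losses, as $N\to\infty$,*

$$\rho(N,r,Q)=(1-\alpha+o(1))\,\frac{\ln N}{\ln(r^2\ln N)}.$$

*The lower bound holds even if the algorithm receives the exact conditional order-$r$ marginals after every answer. For $\alpha=0$, the upper bound needs no queries.*

**Theorem 2** (Absolute Gap). *Under the same assumptions, every order-$r$ algorithm has a prior on which its expected NMI is at most $(3+\alpha)/4+o(1)$, although some fixed clustering has expected NMI $1-o(1)$.*

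Thus no estimator gives a bounded ratio in this range. Marginals of any constant order give no first-order advantage over pairs. The ratio is halved by taking $r\approx\sqrt{\ln N}$, or by spending $\sqrt N$ queries. All proofs are in Appendix A. Throughout, we write

$$L=\ln N,\qquad \lambda=\ln(r^2L),\qquad R=L/\lambda .$$

Both $\lambda$ and $R$ tend to infinity.

## 3 AN ALGORITHM WITH THE OPTIMAL RATIO

Fix a small $\varepsilon\le1/100$, with $\varepsilon<\alpha$ if $\alpha>0$. All statements in this section hold for large $N$, uniformly over priors. Constants in $O(\varepsilon)$ may depend on $\alpha$. Set

$$\theta=\frac1{\varepsilon R},\qquad z=\frac1{\varepsilon^3r^2R},\qquad A=e^{\lambda/\varepsilon^2}=N^{o(1)},\qquad s=N^{1-\alpha+\varepsilon}.$$

Let $\mathcal M$ be the set of laws obtained by taking a prior with the given marginals and conditioning it on an event of probability at least $1-\theta$. This conditioning will let us pass from VI to NMI. For $\mu\in\mathcal M$, fix a minimizer $\Omega_\mu$ of $\mathbb E_\mu\mathrm{VI}(\cdot,C)$, and let $v(\mu)$ be the minimum value.

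### 3.1 PURITY FROM MARGINALS

The marginals certify purity down to the level $z$ in the following weak sense.

**Lemma 1.** *Let $\mu,\nu\in\mathcal M$, $x\in w$ and $y\in[z,1]$. If $\mathbb P_\mu(Z(x,w)\ge y)\ge\varepsilon$, then $\mathbb P_\nu(Z(x,w)\ge y/R)\ge\theta$.*

Call $x$ *loose* for $\mu$ if $\mathbb P_\mu(Z(x,\Omega_\mu(x))\ge z)<\varepsilon$. Let $\Omega_\mu^\circ$ be $\Omega_\mu$ with every loose sample made a singleton. The next lemma shows that $\Omega_\mu^\circ$ is fairly pure under every law in $\mathcal M$.

**Lemma 2** (Transfer). *For all $\mu,\nu\in\mathcal M$, we have $H(\Omega_\nu\mid\Omega_\mu^\circ)\le2\varepsilon R\,(v(\mu)+v(\nu))$.*

Define the penalty

$$F(\Omega)=\sup_{\nu\in\mathcal M}\,[\,H(\Omega_\nu\mid\Omega)-2\varepsilon Rv(\nu)\,],$$

which depends only on the marginals. For all $\mu\in\mathcal M$, $\Omega$ and $C$, Lemma 2 and the definition give

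$$F(\Omega^\circ_\mu)\le2\varepsilon Rv(\mu),\qquad H(C\mid\Omega)\le H(C\mid\Omega_\mu)+F(\Omega)+2\varepsilon Rv(\mu).\tag{1}$$

### 3.2 CANDIDATE PLANS

Making a loose sample a singleton can cost $\ln N$. Queries will let us regroup the loose samples of clusters larger than $s$.

Call a class $c$ *attached* to a nonempty set $w$ if $|c\cap w|^2\ge|c||w|/A$. For every sample $x$, let

$$g_{\mu,w}(x)=\mathbb P_\mu(C(x)\text{ is attached to }w).$$

**Lemma 3.** *The matrix $P$ determines a family $\mathcal V$ of sets, with $\ln|\mathcal V|\le N^{o(1)}$, such that for all $\mu\in\mathcal M$ and all $w$, some $V\in\mathcal V$ satisfies*

$$\{g_{\mu,w}\ge1-\varepsilon\}\subseteq V\subseteq\{g_{\mu,w}\ge1-2\varepsilon\}.$$

A *list* is a possibly empty sequence $(V_i,n_i)_{i\le k}$, where $V_i\in\mathcal V$ and the $n_i\in[s/A^2,N]$ are integers. A *plan* $\pi$ for this list consists of a clustering $\Omega$ and disjoint sets $u_i\subseteq V_i$ with $|u_i|=n_i$. Its output $\Omega_\pi$ has the clusters $u_i$, together with the nonempty sets $w\setminus\bigcup_i u_i$ for $w\in\Omega$. Put

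$$S(\pi)=H(\Omega_\pi)+3F(\Omega),\qquad n(\pi)=\sum_in_i.$$

For each list that has a plan, we *retain* one plan of least score $S$.

**Lemma 4.** *For every $\mu\in\mathcal M$ there is a retained plan $\pi_\mu$ with*

$$S(\pi_\mu)\le H(\Omega_\mu)+(1-\alpha+O(\varepsilon))Rv(\mu),\qquad n(\pi_\mu)\le2Nv(\mu)/\lambda.$$

*Each of its sets $u_i$ lies in $\{g_{\mu,w_i}\ge1-2\varepsilon\}$ for some $w_i$ with $|w_i|\le A^2n_i$.*

### 3.3 QUERY STRATEGY

For each power of two $\tau\in[1,N]$, let $\Pi_\tau$ be the orthogonal projection onto the eigenvectors of $P$ with eigenvalue at least $\tau$. Put $K_\tau(x,y)=\tau\,\Pi_\tau(x,y)^2$. The matrix $P$ is positive semidefinite with unit diagonal, and $\tau\Pi_\tau\preceq P$. Hence $\Pi_\tau(x,x)\le1/\tau$, and

$$\sum_yK_\tau(x,y)\le1,\qquad K_\tau(x,y)\le1/\tau.\tag{2}$$

A *trial* draws a uniform sample $x$. For each $\tau$, it draws $m=\lceil A^{12}\rceil$ independent partners from $K_\tau(x,\cdot)$ and queries each against $x$. With the leftover probability in (2), a draw gives no partner.

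For a plan $\pi$, let $\tau_i$ be the power of two in $(n_i/(2A^3),\,n_i/A^3]$. The trial *fails* $\pi$ if $x$ lies in some $u_i$ and none of its $\tau_i$-partners lies in $C(x)\cap u_i$. One trial therefore tests all plans. Let $e(\pi,C)$ be the failure probability given $C$.

**Lemma 5.** *(a) Every plan satisfies $H(C\mid\Omega_\pi)\le H(C\mid\Omega)+\varepsilon Ln(\pi)/N+2Le(\pi,C)$.*

*(b) The plan of Lemma 4 satisfies $\mathbb E_\mu e(\pi_\mu,C)\le4\varepsilon n(\pi_\mu)/N$.*

**Algorithm 1.**

1. If $P$ is entrywise within $N^{-6}$ of the 0/1 matrix of a clustering, output that clustering.
2. Otherwise, run $t=\lceil N^{\alpha-\varepsilon/2}\rceil$ independent trials. Let $\hat e(\pi)$ be the fraction that fail $\pi$.
3. Output $\Omega_\pi$ for the retained plan that minimizes
$$\Psi(\pi)=S(\pi)+9\varepsilon Ln(\pi)/N+6L\hat e(\pi).$$

The number of queries is $N^{\alpha-\varepsilon/2+o(1)}\le Q$. If $\alpha=0$, only the empty list exists, so we skip the trials and set $\hat e=0$.

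**Proposition 1.** *Let $\Delta(\Omega,C)=H(\Omega\mid C)+2H(C\mid\Omega)$. For every $\mu\in\mathcal M$, the output of steps 2 and 3 satisfies*

$$\mathbb E_\mu\Delta(\widehat\Omega,C)\le(1-\alpha+O(\varepsilon))Rv(\mu)+N^{-10}.$$

## 4 HARD INSTANCES

The lower bounds use many independent blocks, each drawn from one of two laws.

**Lemma 6** (Twin Blocks). *For $2\le B\le N$, there are two laws $\mathcal B_0,\mathcal B_1$ on clusterings of $B$ samples that have the same order-$r$ marginals and satisfy*

$$\mathbb E_{\mathcal B_0}\mathrm{VI}(\text{singletons},C)\le2,\qquad\mathbb E_{\mathcal B_1}\mathrm{VI}(\text{one cluster},C)\le\lambda+2.$$

The two recommended clusterings are at distance $\ln B$. With $Q$ queries, most of $Q/\varepsilon$ blocks are never examined, and the algorithm has to guess their types.

**The Jensen Criterion.** A standard order-2 rule is much worse than the optimum in the worst case. Wade & Ghahramani (2018) minimize

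$$\sum_x\Big[\ln|\Omega(x)|-2\ln\sum_{y\in\Omega(x)}P_{xy}\Big].$$

Let $C$ be one class with probability $p=2/\sqrt N$, and all singletons otherwise. A sample in a cluster of size $n$ contributes $\ln(n/(1-p+pn)^2)$. This function first increases and then decreases. It is zero at $n=1$ and negative at $n=N$. The rule therefore outputs one cluster, with expected VI equal to $(1-p)L$, whereas singletons give $pL$. Its ratio is at least $\sqrt N/2-1$.

## 5 RELATED WORK

**Cluster Fusion.** APC and A3S prove that merging two sufficiently pure clusters with the same dominant class does not lower NMI, provided that NMI is already large enough. This concerns one merge and does not bound the loss of the final output. Mazumdar & Saha (2017) bound the queries needed for exact recovery from a random similarity matrix with independent entries. We allow arbitrary priors and sublinear budgets.

**Bayesian Point Estimates.** The closest formulation is that of Wade & Ghahramani (2018), who propose minimizing expected VI and give the surrogate above. Dahl et al. (2022) minimize expected VI from posterior samples. We know of no earlier worst-case approximation bound, for either loss, for rules restricted to the marginals.

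**Moment Matching.** Gates (2026) shows that finitely many collision probabilities do not determine entropy. Megow et al. (2026) prove lower bounds for search when only moments are known. Matching moments by duality with polynomial approximation is a standard technique in entropy estimation (Wu & Yang, 2016). Square-root degree bounds for entropy and support size appear in Bun et al. (2018), and the factor $r^2$ here has a similar origin. The random partitions in Lemma 6 are of the regenerative type studied by Gnedin & Pitman (2005). Lemma 3 uses the perceptron argument of Novikoff (1962).

## 6 CONCLUSION

For arbitrary priors, $N^\alpha$ queries with fixed $\alpha<1$, and marginals of order $r=N^{o(1)}$, the optimal ratio is $(1-\alpha+o(1))\ln N/\ln(r^2\ln N)$. A bounded ratio for a method such as APC therefore needs an assumption on the prior, more information, or a nearly linear budget. The result is asymptotic and worst-case, and it does not conflict with good performance on particular datasets. We leave open whether polynomial time suffices to attain the ratio for $r=2$.

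## A PROOFS

We use two elementary facts. First, for $u\subseteq w$, Gibbs' inequality gives

$$\sum_{x\in u}\ln\frac1{Z(x,u)}\le\sum_{x\in u}\ln\frac1{Z(x,w)}.\tag{3}$$

The same holds with any clustering in place of $C$. Second, suppose a $[0,1]$-valued function of $C$ has its expectation determined by the order-$r$ marginals. Then its expectations under two members of $\mathcal M$ differ by at most $2\theta$.

### A.1 PROOF OF LEMMA 1

Let $d=\min\{r,\lceil2/\sqrt y\rceil\}\ge2$. Then $1/(\varepsilon^3R)\le d^2y\le9$. For $\xi=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, define, using Fejér's identity,

$$\varphi(\xi)=1-\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2=\frac4{d^2}\sum_{j=1}^{d-1}(d-j)\sin^2j\vartheta .$$

This is a polynomial in $\xi$ of degree $d-1$, with values in $[0,1]$ on $[0,1]$. We claim that

$$\tfrac1{10}\min\{1,d^2\xi\}\le\varphi(\xi)\le\tfrac13d^2\xi.$$

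The upper bound follows from $|\sin j\vartheta|\le j\sin\vartheta$ and $\sum_j(d-j)j^2=d^2(d^2-1)/12$. If $\vartheta\le\pi/(2d)$, then $\sin j\vartheta\ge(2/\pi)j\sin\vartheta$, which gives $\varphi\ge d^2\xi/\pi^2$. Otherwise $d\sin\vartheta\ge\sqrt2$, so $\varphi\ge1/2$.

Write $Z=Z(x,w)$. Then $Z^j$ is the probability that $j$ independent uniform samples of $w$ all lie in $C(x)$. So the order-$r$ marginals determine $\mathbb E\varphi(Z)$. By hypothesis,

$$\mathbb E_\mu\varphi(Z)\ge\frac{\varepsilon}{10\varepsilon^3R}\ge10\theta,$$

and hence $\mathbb E_\nu\varphi(Z)\ge8\theta$. When $Z<y/R$ we have $\varphi(Z)\le3/R\le\theta$. Therefore $\mathbb P_\nu(Z\ge y/R)\ge7\theta$. ∎

### A.2 PROOF OF LEMMA 2

For $x\in w\in\Omega_\mu$, write $Z=Z(x,w)$ and

$$q(x)=\frac{|\Omega_\nu(x)\cap w|}{|w|},\qquad a(x)=\mathbb E_\mu\ln\frac1Z,\qquad b(x)=\mathbb E_\nu\ln\frac{|C(x)\cap w|}{|C(x)\cap\Omega_\nu(x)\cap w|}.$$

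Then $\sum_xa(x)\le Nv(\mu)$ and $\sum_xb(x)=N\,\mathbb E_\nu H(\Omega_\nu\mid C,\Omega_\mu)\le Nv(\nu)$. With $\ln_+=\max\{\ln,0\}$, we also have

$$b(x)\ge\mathbb E_\nu\ln_+(Z/q(x)).\tag{4}$$

By (3), $N\,H(\Omega_\nu\mid\Omega_\mu^\circ)$ is at most the sum of $\ln(1/q(x))$ over the samples that are not loose. We bound this sum.

We first show that

$$q(x)\le\tfrac12\quad\Longrightarrow\quad a(x)+b(x)\ge\tfrac1{10}.\tag{5}$$

If $a(x)<1/10$, Jensen's inequality gives $\mathbb E_\mu Z>0.9$, so $\mathbb E_\nu Z\ge0.8$. Since $\ln_+(2Z)\ge Z-1/2$, (4) gives $b(x)\ge0.3$. This proves (5).

**Samples with $q(x)>1/2$.** If $w$ contains such samples, they form one set $G=\Omega_\nu(x)\cap w$. By (5), they contribute at most

$$|G|\ln\frac{|w|}{|G|}\le|w\setminus G|\le10\sum_{x\in w}(a(x)+b(x)).$$

**Samples with $q(x)\le1/2$ that are not loose.** Put $y=\max\{z,e^{-2a(x)}\}$. Then $\mathbb P_\mu(Z\ge y)\ge\varepsilon$. For $y=z$ this holds because $x$ is not loose, and otherwise it follows from Markov's inequality. Lemma 1 and (4) give $b(x)\ge\theta\ln(y/(Rq(x)))$. Using (5),

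$$\ln\frac1{q(x)}\le\ln R+2a(x)+\varepsilon Rb(x)\le(10\ln R+2+\varepsilon R)(a(x)+b(x)).$$

Add the two contributions. The lemma follows because $10\ln R+12\le\varepsilon R$ for large $N$. ∎

### A.3 PROOF OF LEMMA 3

An attached class satisfies $|c\cap w|\ge|w|/A$ and $|c|\le A|c\cap w|$. So at most $A$ classes are attached to $w$, and their total size is at most $A|w|$.

Write $g=g_{\mu,w}=\mathbb E_\mu\sum_{c\text{ attached}}\mathbf 1_c$. The law $\mu$ is at most twice a prior under which $\mathbb E\sum_c\mathbf 1_c\mathbf 1_c^\top=P$. By $0\le g\le1$ and Cauchy–Schwarz, for every vector $f$,

$$\|g\|^2\le A|w|,\qquad\langle f,g\rangle^2\le A\,\mathbb E_\mu\sum_c\langle f,\mathbf 1_c\rangle^2\le2A\,f^\top Pf.\tag{6}$$

The second inequality implies $g=P^{1/2}\beta$ for some $\beta$ with $\|\beta\|^2\le2A$. Thus $g(x)=\langle\beta,p_x\rangle$, where the columns $p_x$ of $P^{1/2}$ are unit vectors.

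Start from $\beta'=0$. While some $x$ has $|\langle\beta-\beta',p_x\rangle|>\varepsilon/2$, add $\pm(\varepsilon/2)p_x$ to $\beta'$, with the sign of that inner product. Each step lowers $\|\beta-\beta'\|^2$ by more than $\varepsilon^2/4$, so there are at most $8A/\varepsilon^2$ steps. At the end, the set

$$V=\{x:\langle\beta',p_x\rangle\ge1-3\varepsilon/2\}$$

satisfies both inclusions. Let $\mathcal V$ consist of these sets for all sums $\beta'$ of at most $8A/\varepsilon^2$ vectors $\pm(\varepsilon/2)p_x$. Then $|\mathcal V|\le(2N+1)^{8A/\varepsilon^2}$. ∎

### A.4 PROOF OF LEMMA 4

Write $v=v(\mu)$. For $x\in w\in\Omega_\mu$, let

$$\ell(x)=\mathbb E_\mu\ln\frac{|w||C(x)|}{|w\cap C(x)|^2},\qquad\text{so that}\qquad\sum_x\ell(x)=Nv.$$

We have $\ln(1/z)=\lambda-\ln\lambda-3\ln(1/\varepsilon)$. So every loose sample satisfies

$$\ell(x)\ge(1-\varepsilon)\ln(1/z)\ge(1-2\varepsilon)\lambda.\tag{7}$$

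In particular, there are at most $2Nv/\lambda$ loose samples.

For $|w|\ge s$, let $D_w$ be the set of loose $x\in w$ with $\ell(x)\le\lambda/\varepsilon$. Markov's inequality gives $g_{\mu,w}\ge1-\varepsilon$ on $D_w$. Call $w$ *selected* if $|D_w|\ge|w|/A^2$.

Form a list with one entry $(V,|D_w|)$ for each selected $w$, where $V$ is given by Lemma 3. The clustering $\Omega_\mu^\circ$ and the selected sets $D_w$ form a plan $\pi$ for this list. Let $\pi_\mu$ be the plan retained for the same list. It has all the stated properties except possibly the score bound. Since $S(\pi_\mu)\le S(\pi)$, it remains to bound $S(\pi)$.

The clustering $\Omega_\pi$ refines $\Omega_\mu$, and

$$N(H(\Omega_\pi)-H(\Omega_\mu))=\sum_x\ln\frac{|\Omega_\mu(x)|}{|\Omega_\pi(x)|}.$$

There are five kinds of terms.

1. *Samples that are not loose.* If $w$ has $j$ of them, they contribute $j\ln(|w|/j)\le|w|-j$. The total is at most the number of loose samples, hence at most $Nv$.
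2. *Loose samples with $|w|<s$.* By (7), each contributes at most $\ln s\le(1-\alpha+\varepsilon)R\ell(x)/(1-2\varepsilon)$.
3. *Loose samples with $|w|\ge s$ and $\ell(x)>\lambda/\varepsilon$.* Each contributes at most $L\le\varepsilon R\ell(x)$.
4. *Samples of $D_w$ with $w$ selected.* By (7), each contributes at most $2\ln A\le3\ell(x)/\varepsilon^2$.
5. *Samples of $D_w$ with $w$ not selected.* Fix one such $x$. With probability at least $1-2\varepsilon\ge1/2$, we have $1/A\le Z(x,w)<z\le1/e$. On that event, at least $|w|/A$ samples $y\in w$ have $\ln(1/Z(y,w))\ge1$. Since $A\ge2L$,
$$\sum_{y\in w}\ell(y)\ge\frac{|w|}{2A}\ge L|D_w|.$$
So these samples contribute at most $Nv$ in total.

Since $R\to\infty$, the sum is at most $(1-\alpha+O(\varepsilon))RNv$. Finally, (1) gives $3F(\Omega_\mu^\circ)\le6\varepsilon Rv$. ∎

### A.5 PROOF OF LEMMA 5

**Part (a).** By (3), the samples outside $\bigcup_i u_i$ contribute at most $H(C\mid\Omega)$ to $H(C\mid\Omega_\pi)$.

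Let $x\in u_i$. If $Z(x,u_i)<1/(4mA^3)$, then $|C(x)\cap u_i|<\tau_i/(2m)$. By (2), a trial at $x$ then fails with probability at least $1/2$. In all cases, therefore,

$$\ln\frac1{Z(x,u_i)}\le\ln(4mA^3)+2L\,\mathbb P(\text{fail}\mid x,C).$$

Sum over $x$ and use $\ln(4mA^3)\le\varepsilon L$.

**Part (b).** Fix $i$ and drop the subscripts. Write $g=g_{\mu,w}$, $\Pi=\Pi_\tau$, and $K(x,u')=\sum_{y\in u'}K_\tau(x,y)$. We claim that every $u'\subseteq u$ with $|u'|\ge\varepsilon n/A$ contains a sample $x$ with $K(x,u')\ge A^{-11}$.

The vector $f=(I-\Pi)\mathbf 1_{u'}$ satisfies $f^\top Pf\le\tau|u'|$. By (6), $\tau\le n/A^3$ and $A\ge32/\varepsilon$,

$$|\langle f,g\rangle|\le\sqrt{2A\tau|u'|}\le|u'|/4.$$

Since $g\ge1/2$ on $u'$, it follows that $\langle\Pi\mathbf 1_{u'},g\rangle\ge|u'|/4$. Also $\|g\|^2\le A^3n$ by (6). Hence

$$\sum_{x,y\in u'}\Pi(x,y)=\|\Pi\mathbf 1_{u'}\|^2\ge\frac{|u'|^2}{16A^3n}.$$

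Cauchy–Schwarz now gives

$$\frac1{|u'|}\sum_{x\in u'}K(x,u')\ge\frac{\tau|u'|}{256A^6n^2}\ge\frac{\varepsilon}{512A^{10}}\ge A^{-11},$$

which proves the claim.

For a class $c$, the claim shows that fewer than $\varepsilon n/A$ samples $x\in c\cap u$ have $K(x,c\cap u)<A^{-11}$. Otherwise we could take these samples as $u'$. The classes attached to $w$ thus contain at most $\varepsilon n$ such samples in total. At any other sample of $u$ in an attached class, a trial fails with probability at most $e^{-A}\le\varepsilon$. The expected number of samples of $u$ in unattached classes is at most $2\varepsilon n$. Add these three contributions and sum over $i$. ∎

### A.6 PROOF OF PROPOSITION 1

Condition on $C$. The retained plans do not depend on the trials, and $e(\pi,C)\le n(\pi)/N$. If the list of $\pi$ has $k\ge1$ entries, then $t\,n(\pi)/N\ge kN^{\varepsilon/2}/A^2$. Chernoff's bound gives

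$$\mathbb P\big(|\hat e(\pi)-e(\pi,C)|>\varepsilon n(\pi)/N\big)\le2\exp\big(-\varepsilon^2kN^{\varepsilon/2}/(3A^2)\big).$$

There are at most $(N|\mathcal V|)^k\le\exp(kN^{o(1)})$ lists with $k$ entries, and the empty list has $\hat e=e=0$. So the event $\mathcal D$ that some retained plan has such a deviation has probability at most $\exp(-N^{\varepsilon/3})$.

Write $v=v(\mu)$ and note that $\Delta(\Omega,C)=H(\Omega)-H(C)+3H(C\mid\Omega)$. By Lemma 5(a) and (1), every retained plan satisfies

$$\Delta(\Omega_\pi,C)\le\Psi(\pi)-H(C)+3H(C\mid\Omega_\mu)+6\varepsilon Rv+6L\,\mathbf 1_{\mathcal D}.$$

The chosen plan has $\Psi(\pi)\le\Psi(\pi_\mu)$. By Lemmas 4 and 5(b),

$$\mathbb E_\mu\Psi(\pi_\mu)\le S(\pi_\mu)+33\varepsilon L\cdot\frac{2v}\lambda\le H(\Omega_\mu)+(1-\alpha+O(\varepsilon))Rv.$$

Take expectations, and use $\mathbb E_\mu\Delta(\Omega_\mu,C)\le2v$ and $6L\exp(-N^{\varepsilon/3})\le N^{-10}$. ∎

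### A.7 PROOF OF THE UPPER BOUND IN THEOREM 1

Let $\mathrm{opt}$ be the least expected loss of a fixed clustering under the true prior. Distinct clusterings have $\mathrm{VI}\ge(\ln2)/N$. So for large $N$, every nonzero value of either loss lies in $[N^{-2},N]$.

Suppose step 1 outputs $\Gamma$. Then $\mathbb P(C\ne\Gamma)\le N^{-4}$, so $\Gamma$ has expected loss at most $N^{-3}$. Every other clustering has expected loss at least $N^{-2}/2$. Hence $\Gamma$ is optimal.

Otherwise, every fixed clustering differs from $C$ with probability more than $N^{-6}$. Then $\mathrm{opt}\ge N^{-8}$, and additive errors $O(N^{-9})$ are negligible.

**The loss VI.** The true prior belongs to $\mathcal M$, and $\mathrm{VI}\le\Delta$. Proposition 1 gives the ratio $(1-\alpha+O(\varepsilon))R$.

**The loss $1-\mathrm{NMI}$.** This loss is at most 1, so we may assume $\mathrm{opt}<1/((1-\alpha)R)$. Let $\Gamma$ be optimal. Put $\eta=\varepsilon/(1-\alpha)$, which we may assume is at most $1/2$, and $\kappa=(1+\eta)/(1-\eta)$. The event

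$$\mathcal E=\{1-\mathrm{NMI}(\Gamma,C)\le\eta\}$$

has $\mathbb P(\mathcal E^c)\le\mathrm{opt}/\eta<\theta$. So the prior conditioned on $\mathcal E$ is a law $\mu\in\mathcal M$. Since $|H(C)-H(\Gamma)|\le\mathrm{VI}(\Gamma,C)$, on $\mathcal E$ we have $H(\Gamma)/\kappa\le H(C)\le\kappa H(\Gamma)$. Consequently,

$$\mathbb P(\mathcal E)\,v(\mu)\le\mathbb E[\mathrm{VI}(\Gamma,C)\mathbf 1_{\mathcal E}]\le2\kappa H(\Gamma)\,\mathrm{opt}.\tag{8}$$

If $H(\Gamma)=0$, then $v(\mu)=0$. Proposition 1 gives $\mathbb P_\mu(\widehat\Omega\ne C)=O(N^{-9})$, so the expected loss is at most $\mathrm{opt}/\eta+O(N^{-9})$.

Otherwise $H(\Gamma)\ge(\ln2)/N$. On $\mathcal E$, write $h=H(C)>0$, $a=H(C\mid\widehat\Omega)\le h$ and $b=H(\widehat\Omega\mid C)$. Then

$$1-\mathrm{NMI}(\widehat\Omega,C)=\frac{a+b}{2h+b-a}\le\frac{2a+b}{2h}\le\frac{\kappa\,\Delta(\widehat\Omega,C)}{2H(\Gamma)}.$$

The first inequality is equivalent to $2a(h-a)+ab+b^2\ge0$. By Proposition 1 and (8), the expected loss is at most

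$$\mathrm{opt}/\eta+\kappa^2(1-\alpha+O(\varepsilon))R\cdot\mathrm{opt}+O(N^{-9}).$$

In both cases the ratio is at most $(1-\alpha+O(\varepsilon))R$ for large $N$. Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

### A.8 PROOF OF LEMMA 6

**Matching Moments.** Let $z_0=e^{-\lambda}=1/(r^2L)$. The Markov brothers' inequality states that a polynomial $p$ of degree $d$ satisfies $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$. For $d\le r-1$, it gives

$$|p(z_0)-p(0)|\le(2/L)\max_{[0,1]}|p|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,1]$, of total variation at most $2/L$, with $\int p\,d\omega=p(z_0)-p(0)$ for all these polynomials. Taking $p=1$ shows that $\omega_+$ and $\omega_-$ have equal mass, at most $1/L$.

Normalize $\delta_0+\omega_+$ and $\delta_{z_0}+\omega_-$, and push both forward by $\xi\mapsto1/B+(1-1/B)\xi$. We obtain laws $\Lambda_0,\Lambda_1$ on $[1/B,1]$ with the same first $r-1$ moments, and

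$$\Lambda_0(\{1/B\})\ge1-1/L,\qquad\Lambda_1([z_0,1])\ge1-1/L.$$

**The Random Partitions.** Generate $\mathcal B_i$ in rounds. In each round, draw an independent $W$ with law proportional to $\xi^{-1}\Lambda_i(d\xi)$. Each unassigned sample joins a new class independently with probability $W$. Discard empty classes, and stop when all samples are assigned.

Fix a set of at most $r$ samples, of which $n$ are unassigned. The probability that a round takes exactly a given $j\ge1$ of them is proportional to

$$\int\xi^{j-1}(1-\xi)^{n-j}\,\Lambda_i(d\xi).$$

The integrand has degree at most $r-1$. The constant of proportionality cancels when we skip rounds that take none of these samples. So the order-$r$ marginals of $\mathcal B_0$ and $\mathcal B_1$ agree.

**The Losses.** Fix $x$, and consider the round that assigns it. Let $U_x$ be the number of samples unassigned at the start of that round, and let $W_x$ be its value of $W$. Then $W_x\sim\Lambda_i$ is independent of $U_x$. Given both, $|C(x)|$ is distributed as $1+\mathrm{Bin}(U_x-1,W_x)$.

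Under $\mathcal B_0$, the distance to the singletons is the average of $\ln|C(x)|$. When $W_x=1/B$, the mean of $|C(x)|$ is at most 2. By Jensen's inequality, the expected distance is at most $\ln2+(\ln B)/L\le2$.

Under $\mathcal B_1$, the distance to one cluster is the average of $\ln(B/U_x)+\ln(U_x/|C(x)|)$. Order the samples by their rounds. The $j$-th from the end has $U_x\ge j$, so the first term averages at most $B^{-1}\sum_{j\le B}\ln(B/j)\le1$. For the second term,

$$\mathbb E\Big[\frac{U_x}{|C(x)|}\,\Big|\,U_x,W_x\Big]=\frac{1-(1-W_x)^{U_x}}{W_x}\le\frac1{W_x}.$$

By Jensen's inequality, its expectation is at most $\mathbb E\ln(1/W_x)\le\lambda+(\ln B)/L\le\lambda+1$. ∎

### A.9 PROOF OF THE LOWER BOUND IN THEOREM 1 AND OF THEOREM 2

Fix $\gamma,\varepsilon\in(0,1)$. Take $M=\lceil Q/\varepsilon\rceil$ disjoint blocks of size $B=\lfloor\gamma N/M\rfloor=N^{1-\alpha+o(1)}$. They occupy a fraction $\gamma'=\gamma-o(1)$ of the samples. Every other sample is a singleton class.

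For $\sigma\in\{0,1\}^M$, let $\mu_\sigma$ cluster the blocks independently, using $\mathcal B_{\sigma_j}$ in block $j$. No class meets two blocks. All the priors $\mu_\sigma$ have the same order-$r$ marginals. Draw $\sigma$ uniformly.

When a query has both endpoints in one block, *open* that block by revealing its type and its entire partition. All other answers are known in advance. The revealed data also determine the conditional order-$r$ marginals under $\mu_\sigma$, because the blocks remain independent and the marginals of an unopened block do not depend on its type. At least $(1-\varepsilon)M$ blocks stay unopened. Given everything the algorithm has seen, their types and partitions keep their original law.

For any clustering of a block, the distances to the singletons and to one cluster sum to $\ln B$. By Lemma 6 and the triangle inequality, the expected VI of the output restricted to an unopened block is at least $(\ln B-\lambda-4)/2$.

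The class of a sample determines its block, and conditioning on the block cannot increase entropy. So the overall VI is at least $B/N$ times the sum of the VI values within blocks. Therefore

$$\mathbb E\,\mathrm{VI}(\widehat\Omega,C)\ge(1-\varepsilon)\gamma'(\ln B-\lambda-4)/2.\tag{9}$$

Let $\Omega^\sigma$ keep each block of type 1 whole and make every other sample a singleton. By Lemma 6, its expected VI under $\mu_\sigma$ is at most $\lambda+2$ for every $\sigma$. Averaged over $\sigma$,

$$\mathbb E\,\mathrm{VI}(\Omega^\sigma,C)\le\gamma'(\lambda+4)/2.\tag{10}$$

Every entropy is at most $L$. The samples outside the blocks give $H(C),H(\Omega^\sigma)\ge(1-\gamma)L$. Hence

$$1-\mathrm{NMI}(\widehat\Omega,C)\ge\frac{\mathrm{VI}(\widehat\Omega,C)}{2L},\qquad1-\mathrm{NMI}(\Omega^\sigma,C)\le\frac{\mathrm{VI}(\Omega^\sigma,C)}{2(1-\gamma)L}.\tag{11}$$

A ratio that is valid for every $\mu_\sigma$ is also valid after averaging over $\sigma$. So for both losses, (9)–(11) give

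$$\rho\ge(1-\gamma)(1-\varepsilon)\frac{\ln B-\lambda-4}{\lambda+4}=(1-\gamma)(1-\varepsilon)(1-\alpha-o(1))R.$$

Letting $\gamma$ and $\varepsilon$ tend to zero proves the lower bound in Theorem 1.

For Theorem 2, (9) and (11) give some $\sigma$ for which the algorithm's expected loss $1-\mathrm{NMI}$ is at least $(1-\varepsilon)\gamma(1-\alpha)/4-o(1)$. For every $\sigma$, the expected loss of $\Omega^\sigma$ is at most $(\lambda+2)/(2(1-\gamma)L)=o(1)$. Let $\gamma\to1$ and $\varepsilon\to0$ sufficiently slowly. ∎
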